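\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\Leb}{\operatorname{Leb}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}

\begin{document}
\title{Pricing Bermudan options by constrained local regression:
exact minimax rates for lower estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the bias of the lower estimate of a Bermudan option price obtained
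from an exercise rule fitted to $M$ simulated paths. Consider $\beta$-smooth
models on a bounded regular domain in $\R^d$, with boundary exponent $\alpha$
and with marginal densities that degenerate at order $\nu$. For these,
Belomestny gave the bound $M^{-\beta(1+\alpha)/(2\beta+d+2\nu)}$, up to a
logarithmic factor. We show that the minimax rate is
$M^{-\beta(1+\alpha)/(2\beta+d+\min\{\nu,\alpha\beta\})}$, with no logarithm,
for all values of the parameters. It is attained by a local polynomial
algorithm with constrained weights, which uses the same paths at all dates and
needs neither $\alpha$ nor $\nu$. The upper bound does not require transition
densities. It extends to arbitrary marginal laws on bounded sets and to
unbounded state spaces.
\end{abstract}

\section{Introduction}
The holder of a Bermudan option chooses one of the dates $t_0<\dots<t_L$ at
which to collect a payoff. We describe the market at these dates by a Markov
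chain $X_k=X(t_k)$ in $\R^d$ with $X_0=x_0$, and we write $f_k(X_k)\ge0$ for
the discounted payoff. The price $V_0=\sup_\tau\E f_\tau(X_\tau)$ equals
$V_0(x_0)$, where
\[
 C_L=0,\qquad V_k=\max(f_k,C_k),\qquad
 C_k(x)=\E[V_{k+1}(X_{k+1})\mid X_k=x].
\]
In high dimension the continuation values $C_k$ are commonly estimated by
regression on $M$ independent simulated paths, following \citet{Car},
\citet{TV} and \citet{LS}. Estimates $\widehat C_k$, with $\widehat C_L=0$,
define the exercise rule
\begin{equation}\label{rule}
 \widehat\tau=\min\{0\le k\le L:\ \widehat C_k(X_k)\le f_k(X_k)\}.
\end{equation}
Let $V_{0,M}$ be the expected payoff of this rule on a fresh path, given the
training paths. An average over fresh paths is then a lower estimate of the
price, and its bias is
\[
 \cR_M=V_0-\E V_{0,M}\ge0 .
\]

\citet{Be} discovered that $\cR_M$ can be much smaller than the error of the
$\widehat C_k$. The gain is governed by an exponent $\alpha$, which measures
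how rarely the process comes near the exercise boundary. His main theorem
(Theorem~2.11; we use the numbering of the arXiv version) concerns local
polynomial estimates. It assumes a bounded state space, $\beta$-H\"older
transition densities, and local design matrices whose eigenvalues are at least
of order $h^\nu$ at bandwidth $h$. Its conclusion is
\begin{equation}\label{old}
 \cR_M\lesssim M^{-\frac{\beta(1+\alpha)}{2\beta+d+2\nu}}
 (\log M)^{(1+\alpha)/2}.
\end{equation}
The lower bound in that paper shows that the power $1+\alpha$ is optimal. It
does not determine the best rate under these assumptions.

We prove that the best rate is
\begin{equation}\label{new}
 M^{-\frac{\beta(1+\alpha)}{2\beta+d+\min\{\nu,\,\alpha\beta\}}}.
\end{equation}
Thus the logarithm disappears, and the exponent improves for every $\nu>0$.
The exponent in \eqref{old} tends to zero as $\nu\to\infty$. The one in
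\eqref{new} stops changing at $\nu=\alpha\beta$, and that value is attained
with no condition on the design. For $0<\nu<\infty$ we take the state space to
be regular (convex, for example) and the kernel in the design matrix to have
compact support, as in both diffusion examples of \citet{Be}. We show that if
either proviso is dropped, even \eqref{old} can fail as a uniform bound,
whatever the algorithm.

Our upper bound holds under much weaker assumptions than those just listed.
Only the continuation values have to be smooth. The marginal laws may be
singular, and a moment condition can replace boundedness of the state space.

The convergence of regression methods has been studied by \citet{CLP},
\citet{EKT}, \citet{Z} and \citet{DF}, among others. Their bounds do not use
the behaviour near the exercise boundary. That behaviour is used by
\citet{BDN} for multilevel pricing. Related margin conditions are used by
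\citet{HKU} and \citet{WBG} in reinforcement learning and control. We know of
no earlier improvement of \eqref{old} for the Bermudan problem.

The closest results concern binary classification, which corresponds to a
single exercise decision. There \citet{AT} found the two extreme exponents in
\eqref{new}. They treat $\nu=0$ by local polynomials, and $\nu=\infty$ by
minimizing the empirical risk over a net of the H\"older class. Tail
conditions on the design were introduced by \citet{GKM}. The exponent that we
obtain on unbounded spaces was found by \citet{RCS} for $\beta\le1$, up to
logarithms, and by \citet{ZL} under a second order condition on local
averages. The combination $2\beta+d+\nu$ occurs in \citet{Ga} for pointwise
regression with $d=1$, and in \citet{KM} for covariate shift with $\beta\le1$.

Two difficulties separate these results from ours. For large $\beta$,
smoothness can be exploited only through signed weights, and a degenerate
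design can make such weights large. Moreover, the backward recursion carries
errors made in sparsely visited regions to all earlier dates, through
regressions that share their data. We meet the first difficulty with a
counting lemma valid for every measure (Lemma~\ref{count}). We meet the second
with a weak type inequality for the regression operators (Lemma~\ref{weak}).

Section~\ref{main} contains the assumptions, the algorithm and the bounds.
Section~\ref{ex} treats killed diffusions and unbounded state spaces, and
Section~\ref{concl} concludes. The proofs are in Section~\ref{proofs}, and the
Appendix states the known inequalities that they use.

\section{Main results}\label{main}
Throughout, the payoffs are Borel and bounded, and they are scaled so that
$0\le f_k\le1$. We write $\mu_k$ for the law of $X_k$ and $\cB(x,h)$ for a
closed Euclidean ball. Fix $\beta>0$, and let $\lfloor\beta\rfloor$ be the
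largest integer strictly below $\beta$. Let $\cP$ be the space of polynomials
on $\R^d$ of degree at most $\lfloor\beta\rfloor$, and put $D=\dim\cP$. For a
polynomial $q$, let $|q|$ be the Euclidean norm of its coefficients. Constants
implied by $\lesssim$ depend only on $d$, $L$ and the parameters of the
assumptions in force, other than $\delta_0$ below.

\subsection{Boundary and smoothness assumptions}
Put $\Delta_k=|C_k-f_k|$. The following conditions refer to
$k=0,\dots,L-1$. The first two are the alternative boundary assumptions of
\citet{Be}.
\begin{description}
\item[(AB)] There are $\alpha,B>0$ such that
$\mu_k(0<\Delta_k\le u)\le Bu^\alpha$ for all $u>0$.
\item[(AB$_\infty$)] There is $\delta_0\in(0,1]$ such that
$\mu_k(0<\Delta_k\le\delta_0)=0$.
\item[(AS)] There are $H>0$ and Borel sets $\cA_k$ with $\mu_k(\cA_k)=1$ such
that for each $x\in\cA_k$ some $q_x\in\cP$ satisfies
\[
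 |C_k(y)-q_x(y)|\le H\|y-x\|^\beta,\qquad y\in\cA_k .
\]
\end{description}

\subsection{Assumptions on the marginal laws}
For comparison we recall the hypotheses behind \eqref{old}. The kernel $K$ is
a bounded probability density on $\R^d$.
\begin{description}
\item[(AX0)] The chain takes values in a bounded set $\cA$.
\item[(AX1)] It has transition densities bounded by $p_{\max}$. They are
$\beta$-H\"older functions of the starting point, with a constant $H$ that
does not depend on the end point.
\item[(AX2)] For $k=1,\dots,L$ the density $\pi_k$ of $\mu_k$ satisfies
\[
 \int q(z)^2K(z)\pi_k(x+hz)\,dz\ge\gamma_0h^\nu|q|^2,
 \qquad x\in\cA,\ 0<h\le1,\ q\in\cP .
\]
\end{description}
As in \citet{AT}, we call $\cA$ \emph{regular} if
$\Leb(\cA\cap\cB(x,h))\ge c_0h^d$ for all $x\in\cA$ and $0<h\le1$, with some
$c_0>0$.

We measure the quality of the design differently. For a finite measure
$\lambda$, define the \emph{depth} of $x$ at scale $h$ by
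\[
 m(\lambda;x,h)=\inf_{q\in\cP,\ q(x)=1}
 \lambda\{y\in\cB(x,h):\ |q(y)|\ge1/D\},
\]
and put $m_k(x,h)=m(\mu_k;x,h)$. This is a local polynomial variant of the
halfspace depth of \citet{Tu}. For $\beta\le1$ it is just
$\lambda(\cB(x,h))$. It is upper semicontinuous in $x$, and hence Borel. Our
conditions, again for $k=0,\dots,L-1$, are the following.
\begin{description}
\item[(AM1)] There are $\gamma>0$ and $\nu\in[0,\infty]$ such that
$m_k(x,h)\ge\gamma h^{d+\nu}$ for $x\in\cA_k$ and $0<h\le1$. For $\nu=\infty$
nothing is assumed.
\item[(AM2)] There are $A,\kappa>0$ such that
$\mu_k\{x:m_k(x,h)<th^d\}\le At^\kappa$ for $t>0$ and $0<h\le1$.
\end{description}

\begin{prop}\label{verify}
\begin{enumerate}
\item[(i)] Under (AX0) alone, (AM2) holds with $\kappa=1$. If instead
$\P(\|X_k\|>R)\lesssim R^{-\vartheta}$ for all $k$ and $R\ge1$, where
$\vartheta>0$, then (AM2) holds with $\kappa=\vartheta/(\vartheta+d)$.
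\item[(ii)] (AX0) and (AX1) imply (AS).
\item[(iii)] Assume (AX0)--(AX2). Then (AM1) holds with the same $\nu$ if
$\nu=0$, or if $\cA$ is regular and $K$ has compact support. If $\cA$ is
regular and $K$ is Gaussian, it holds with every exponent larger than $\nu$.
\end{enumerate}
\end{prop}

\subsection{The estimation algorithm}\label{alg}
Let $X^{(1)},\dots,X^{(M)}$ be independent paths of the chain. For a date
$k$, a point $x$, a bandwidth $h$ and an integer $n\ge1$, let $\cW_k(x,h,n)$
be the polytope of all $w\in\R^M$ such that
\begin{gather}
 \sum_iw_i\,q(X_k^{(i)})=q(x)\quad\text{for all }q\in\cP,\label{repr}\\
 w_i=0\ \text{ if }X_k^{(i)}\notin\cB(x,h),\qquad
 \sum_i|w_i|\le D,\qquad \max_i|w_i|\le D/n.\label{box}
\end{gather}
Consider the levels
\[
 h_j=2^{-j/\beta},\qquad n_j=4^j,\qquad j=0,1,\dots
\]
Let $J_k(x)$ be the largest $j$ for which $\cW_k(x,h_j,n_j)$ is nonempty, and
let $w_k(x)$ be the element of that polytope with the least Euclidean norm. If
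all the polytopes are empty, put $J_k(x)=-1$ and $w_k(x)=0$. Starting from
$\widehat C_L=0$, define
\begin{equation}\label{est}
 \widehat C_k(x)=\Pi\Big[\sum_{i=1}^Mw_{k,i}(x)\,
 \max(f_{k+1},\widehat C_{k+1})(X_{k+1}^{(i)})\Big],
\end{equation}
where $\Pi$ is the projection onto $[0,1]$. The exercise rule is \eqref{rule}.

\begin{rem}
The only parameter of the algorithm is $\beta$. Since $\sum_iw_i=1$, a
nonempty polytope has $n\le DM$. So $w_k(x)$ is found by solving $O(\log M)$
linear feasibility problems and one convex quadratic program. Without the two
norm constraints in \eqref{box}, the solution of least norm gives the usual
local polynomial estimator with a uniform kernel. Choosing weights by
optimization goes back to \citet{SY}. Polynomial reproduction with bounded
$\sum_i|w_i|$ is a standard notion in scattered data approximation
\citep{W}.
\end{rem}

\subsection{A non-asymptotic bound for the bias}
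Let $M\ge3$ and $j_M=\lceil\log_2\log M\rceil$. Put $\omega_k(x)=2^{-j}$ for
the largest $j\ge j_M$ such that
\begin{equation}\label{good}
 Mm_k(x,h_j)\ge2n_j ,
\end{equation}
and put $\omega_k(x)=1$ if there is no such $j$. The function $\omega_k$ is
deterministic. It describes the accuracy that the law $\mu_k$ supports near
$x$. The next bound makes no assumption on the marginal laws.

\begin{prop}\label{oracle}
Assume (AS) and (AB), and let $p>1$. Then for all $\delta\in(0,1)$,
\[
 \cR_M\lesssim\delta^{1+\alpha}+\delta^{1-p}\Big(
 \sum_{k=0}^{L-1}\int_{\{\omega_k>\delta\}}\omega_k^p\,d\mu_k
 +e^{-(\log M)^2/16}\Big),
\]
with a constant that also depends on $p$.
\end{prop}

\subsection{Rates of convergence and their optimality}
\begin{thm}\label{upper}
Assume (AS), (AM1) with $\nu\in[0,\infty]$, and (AM2) with
$\kappa>\beta/(2\beta+d)$.
\begin{enumerate}
\item[(i)] Under (AB), the algorithm of Section~\ref{alg} satisfies
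\[
 0\le\cR_M\lesssim
 M^{-\frac{\beta(1+\alpha)}{2\beta+d+\min\{\nu,\,\alpha\beta/\kappa\}}}.
\]
In particular, it attains the rate \eqref{new} on every bounded state space.
\item[(ii)] Suppose that (AB$_\infty$) holds and $\nu<\infty$. There are
$c_1,c_2>0$, independent of $M$ and $\delta_0$, with the following property.
If the levels $(h_j,n_j)$ are replaced by the single pair
$h=(c_1\delta_0)^{1/\beta}$, $n=\lceil\gamma Mh^{d+\nu}/4\rceil$, then
\[
 0\le\cR_M\lesssim\exp\big(-c_2M\delta_0^{2+(d+\nu)/\beta}\big).
\]
\end{enumerate}
\end{thm}

These bounds are sharp already under the stronger hypotheses of \citet{Be}.
A \emph{model} consists of the law of the chain and the payoffs. Let
$\mathfrak M$ be the class of models that satisfy (AX0) with $\cA=[0,1]^d$,
(AX1) with $p_{\max}=3$ and a given $H>0$, and (AX2) with $K$ uniform on the
unit ball and a sufficiently small $\gamma_0=\gamma_0(d,\beta,\nu)$. For
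$\nu=\infty$ we omit (AX2). The infima below run over all stopping rules,
possibly randomized, that are built from the payoffs and the $M$ paths.

\begin{thm}\label{lower}
Let $L\ge2$, $d\ge1$, $\alpha,\beta>0$ and $\nu\in[0,\infty]$.
\begin{enumerate}
\item[(i)] Over the models in $\mathfrak M$ that satisfy (AB) with
$B=4^\alpha$,
\[
 \inf\sup\cR_M\asymp
 M^{-\frac{\beta(1+\alpha)}{2\beta+d+\min\{\nu,\,\alpha\beta\}}}.
\]
\item[(ii)] Let $\delta_0$ be sufficiently small. If $\nu<\infty$, then over
the models in $\mathfrak M$ that satisfy (AB$_\infty$),
\[
 \inf\sup\cR_M\gtrsim\delta_0^{1+\nu/\beta}
 \exp\big(-c_3M\delta_0^{2+(d+\nu)/\beta}\big),
\]
with $c_3$ independent of $M$ and $\delta_0$. If $\nu=\infty$, the left side
is at least $c(\delta_0)/M$ for some $c(\delta_0)>0$.
\end{enumerate}
\end{thm}

Our last statement explains the provisos in Proposition~\ref{verify}(iii).

\begin{prop}\label{counter}
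Let $L\ge2$. In each of the following cases, the minimax bias over the models
that satisfy (AX0)--(AX2) and (AB), with suitable fixed constants, exceeds the
right side of \eqref{old} by a positive power of $M$ as $M\to\infty$.
\begin{enumerate}
\item[(a)] $\cA=[0,1]^d$, $K(z)\propto(1+\|z\|^2)^{-(d+\nu)/2}$ with $\nu>0$,
and $\alpha\beta>2\nu$. (For $\nu>4\beta$ this kernel is admissible in
\citet{Be}.)
\item[(b)] $d=2$, $K$ is uniform on the unit disc, $\cA$ ranges over the
compact subsets of a fixed ball, $\beta>6$, $\nu$ is sufficiently large, and
$\alpha(\beta+3)>3\nu+4$.
\end{enumerate}
\end{prop}

\paragraph{Discussion}
The minimum in \eqref{new} has a simple origin. A gap $\delta=h^\beta$ between
$C_k$ and $f_k$ cannot be detected where the density is below
$t=(Mh^{2\beta+d})^{-1}$. Such regions do not exist if $t\ll h^\nu$. On a
bounded set their total probability is $O(t)$ in any case, and this is
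harmless once $t\le\delta^\alpha$. Either fact is enough, and the algorithm
need not know which one applies.

Theorem~\ref{upper} is uniform over all payoffs, and Theorem~\ref{lower} shows
that it is sharp in this uniform sense. The least favourable payoffs are
digital and depend on $M$. We do not claim optimality for each fixed smooth
payoff. The constants in Theorem~\ref{upper} may grow exponentially with $L$.
Under (AX0) and (AX1), sample splitting makes the growth in part~(i)
polynomial (Remark~\ref{split}).

\section{Examples}\label{ex}
\paragraph{Example 1: killed diffusions}
Let $\cA$ be a ball, and let $\varrho(x)$ be the distance from $x$ to its
boundary. Suppose that $\pi_k\asymp\varrho$ on $\cA$. This is the situation
of the killed diffusion in \citet[Section~2.5]{Be}. Its cemetery state can be
represented by a remote atom, which affects only constants. Inequality
\eqref{depthmass} below gives $m_k(x,h)\gtrsim h^d\max\{\varrho(x),h\}$.
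Since $\mu_k(\varrho\le t)\lesssim t^2$, we may take $\nu=1$ and $\kappa=2$.
Under (AS) and (AB) we obtain
\[
 \cR_M\lesssim M^{-\frac{\beta(1+\alpha)}{2\beta+d+\nu'}},
 \qquad\nu'=\min\{1,\alpha\beta/2\}.
\]
The bound \eqref{old} has $2$ in place of $\nu'$. Our rate is minimax for
marginals of this form. To see this, apply Lemma~\ref{bumps} to the set
$\{\varrho\le h^{\nu'}\}$, whose mass is of order
$h^{2\nu'}\ge h^{\alpha\beta}$.

\paragraph{Example 2: no localization}
Suppose only that (AS) and (AB) hold, and that
$\P(\|X_k\|>R)\lesssim R^{-\vartheta}$ with $\vartheta>\beta d/(\beta+d)$.
Proposition~\ref{verify}(i) and Theorem~\ref{upper} give
\[
 \cR_M\lesssim M^{-\frac{\beta(1+\alpha)}{2\beta+d+\nu'}},
 \qquad\nu'=\alpha\beta(1+d/\vartheta).
\]
This rate is minimax as well. Apply Lemma~\ref{bumps} to the density
proportional to $(1+\|x\|)^{-d-\vartheta}$ and to the set
$\{\|x\|\ge h^{-\alpha\beta/\vartheta}\}$.

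\section{Conclusion}\label{concl}
We have determined, up to constant factors, the minimax bias of lower
estimates built from independent paths. A degenerate design costs less than
\eqref{old} suggests, and on a bounded state space this cost saturates. The
exponential rate under (AB$_\infty$), in contrast, does need a lower bound on
the design. We have not addressed adaptation to $\beta$ or the sharp
dependence on $L$.

\section{Proofs}\label{proofs}
\subsection{Proof of Proposition~\ref{verify}}
Whatever the measure, points of small depth carry little mass.

\begin{lem}\label{count}
Let $\lambda$ be a finite measure, $Q$ a Borel set of diameter at most $h$,
and $t>0$. Then
\[
 \lambda\{x\in Q:\ m(\lambda;x,h)<t\}\le D(D+1)\,t .
\]
\end{lem}
\begin{proof}
Call the set $S$, and assume $\lambda(S)>0$. Let $Y_0,\dots,Y_D$ be
independent with law $\lambda|_S/\lambda(S)$. The $D+1$ functionals
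$q\mapsto q(Y_i)$ on $\cP$ satisfy a nontrivial linear relation. Dividing it
by a coefficient of largest modulus, we see that at least one of the events
\[
 F_i=\Big\{|q(Y_i)|\le\sum_{i'\ne i}|q(Y_{i'})|\text{ for all }q\in\cP\Big\}
\]
occurs. By symmetry, $\P(F_0)\ge1/(D+1)$.

Now fix $x\in S$. Since $S\subset\cB(x,h)$, there is $q\in\cP$ with $q(x)=1$
and $\lambda\{y\in S:|q(y)|\ge1/D\}<t$. If $Y_0=x$ and $F_0$ occurs, then
$|q(Y_i)|\ge1/D$ for some $i\ge1$. Hence
$\P(F_0\mid Y_0=x)\le Dt/\lambda(S)$. Integrating over $x$ proves the lemma.
\end{proof}

For (i), let $R\ge1$ and cover $\cB(0,R)$ by $O((R/h)^d)$ sets of diameter at
most $h$. Lemma~\ref{count} gives
\[
 \mu_k\{x:m_k(x,h)<th^d\}\lesssim R^dt+\P(\|X_k\|>R).
\]
In the bounded case, fix $R$ so that the last term vanishes. In the other
case take $R=t^{-1/(\vartheta+d)}$ for $t\le1$; the claim is trivial for
$t>1$.

In (ii) and (iii) we take $\cA_0=\{x_0\}$, for which the claims are trivial,
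and $\cA_k=\cA$ for $k\ge1$. For (ii), integrate the Taylor inequality for the
transition density against $V_{k+1}(y)\,dy$ over $\cA$. Since
$0\le V_{k+1}\le1$, this gives (AS) with the constant $H\Leb(\cA)$.

For (iii) we use the following fact. If $S$ lies in a fixed ball and
$\Leb(S)\ge c>0$, then
\begin{equation}\label{remez}
 \int_Sq(z)^2\,dz\ge c'|q|^2,\qquad q\in\cP,
\end{equation}
with $c'>0$ independent of $S$. Indeed, a nonzero polynomial vanishes on a
null set. By compactness, the measure of $\{|q|\le\epsilon\}$ within the ball
therefore tends to zero with $\epsilon$, uniformly over polynomials of norm
one.

Let $\cA$ be regular, $x\in\cA$ and $q(x)=1$. Let $s\ge1$ be the supremum of
$|q(y)|$ over $y\in\cA\cap\cB(x,h/2)$. By \eqref{remez} applied to
$q(x+h\,\cdot)$, we have $\|\nabla q\|\lesssim s/h$ on $\cB(x,h)$. Choose
$y\in\cA\cap\cB(x,h/2)$ with $|q(y)|\ge3s/4$. Then $|q(\cdot)|\ge1/2$ on
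$\cB(y,ch)$, for a constant $c\in(0,1/4]$. Either $D\ge2$ or $q\equiv1$, so
\begin{equation}\label{depthmass}
 m_k(x,h)\ge\inf_{y\in\cA\cap\cB(x,h/2)}\mu_k(\cB(y,ch)).
\end{equation}

It remains to bound the mass of balls. For $y\in\cA$ and $R\ge1$, (AX2) with
$q\equiv1$ gives
\[
 \gamma_0h^{d+\nu}\le\|K\|_\infty\,\mu_k(\cB(y,Rh))
 +p_{\max}h^d\int_{\|z\|>R}K(z)\,dz .
\]
If $K$ has compact support, or if $\nu=0$, a fixed $R$ makes the last term at
most half the left side. Then $\mu_k(\cB(y,r))\gtrsim r^{d+\nu}$ for $r\le1$.
When $\nu=0$, this and $\pi_k\le p_{\max}$ also show that $\cA$ is regular.
For Gaussian $K$, take $R=h^{-\epsilon}$ and $h$ small, which gives the
exponent $(d+\nu)/(1-\epsilon)$. In each case \eqref{depthmass} completes the
proof.\qed

\subsection{Proof of Proposition~\ref{oracle}}
Let $\lambda_k$ be the counting measure of $X_k^{(1)},\dots,X_k^{(M)}$, with
multiplicities. Let $\cG_k$ be the $\sigma$-algebra generated by the training
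paths up to date $k$. Almost surely $X_k^{(i)}\in\cA_k$ for all $i$ and
$k<L$. The weights $w_k(x)$ are semialgebraic, hence Borel, functions of $x$
and of the positions at date $k$.

The first lemma turns depth into weights. For related links between halfspace
depth and convex hulls of samples, see \citet{HLO}.

\begin{lem}\label{feas}
If $m(\lambda_k;x,h)\ge n$, then $\cW_k(x,h,n)$ is nonempty.
\end{lem}
\begin{proof}
The functionals $q\mapsto\sum_iw_iq(X_k^{(i)})$, with $w$ subject to
\eqref{box}, form a compact convex set containing $0$. Suppose that evaluation
at $x$ is not in this set. By separation, there is $q\in\cP$ with $q(x)=1$ and
$\sum_iw_iq(X_k^{(i)})<1$ for all such $w$. By hypothesis there are $n$
indices with $X_k^{(i)}\in\cB(x,h)$ and $|q(X_k^{(i)})|\ge1/D$. Give them the
weights $(D/n)\operatorname{sign}q(X_k^{(i)})$, and give the others weight
zero. The sum is then at least $1$, a contradiction.
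\end{proof}

Let $G_n$ be the event that, for all $k<L$, $x\in\R^d$ and $h>0$,
\[
 Mm_k(x,h)\ge2n\quad\Longrightarrow\quad
 m(\lambda_k;x,h)\ge Mm_k(x,h)/2 .
\]
The sets $\{y\in\cB(x,h):q(y)^2\ge D^{-2}\}$ are defined by two polynomial
inequalities of bounded degree. They therefore form a class of finite
Vapnik--Chervonenkis dimension $v=v(d,\beta)$. Proposition~\ref{VC} with
$\epsilon^2=n/(2M)$ yields
\begin{equation}\label{PG}
 \P(G_n^c)\le4L(2M+1)^ve^{-n/8}.
\end{equation}

Next we decompose the error $e_k=|\widehat C_k-C_k|$. Define
\begin{align*}
 \zeta_k(x)&=\Big|\sum_iw_{k,i}(x)V_{k+1}(X_{k+1}^{(i)})-C_k(x)\Big|,\\
 (T_kg)(x)&=\sum_i|w_{k,i}(x)|\,g(X_{k+1}^{(i)}).
\end{align*}
The projection and the maximum in \eqref{est} are $1$-Lipschitz, so
$e_k\le\zeta_k+T_ke_{k+1}$. Since $e_L=0$,
\begin{equation}\label{unroll}
 e_k\le\sum_{l=k}^{L-1}T_k\cdots T_{l-1}\zeta_l ,
\end{equation}
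where an empty product is the identity. Note that $\zeta_l$ involves the true
value function. Concentration is thus never applied to the estimated
responses, which depend on all the paths.

Let $x\in\cA_k$ and $w_k(x)\in\cW_k(x,h,n)$, where $x$, $h$ and $n$ may be
$\cG_k$-measurable. Given $\cG_k$, the variables $V_{k+1}(X_{k+1}^{(i)})$ are
independent, lie in $[0,1]$, and have means $C_k(X_k^{(i)})$. By \eqref{repr}
and (AS),
\[
 \Big|\sum_iw_{k,i}(x)C_k(X_k^{(i)})-C_k(x)\Big|
 =\Big|\sum_iw_{k,i}(x)(C_k-q_x)(X_k^{(i)})\Big|\le DHh^\beta .
\]
Also $\sum_iw_{k,i}(x)^2\le D^2/n$. Hoeffding's inequality therefore gives
\begin{equation}\label{onestep}
 \E[\zeta_k(x)^r\mid\cG_k]^{1/r}\le D\big(Hh^\beta+\sqrt{r/n}\big),
 \qquad r\ge1 .
\end{equation}
Put $\rho_k(x)=\min\{1,2^{-J_k(x)}\}$. If $J_k(x)=-1$, then
$\zeta_k(x)\le1$. So in all cases
\begin{equation}\label{zrho}
 \E[\zeta_k(x)^r\mid\cG_k]^{1/r}\le D(H+\sqrt r)\,\rho_k(x).
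\end{equation}

The next lemma controls how large errors spread to earlier dates. It is
deterministic, and it plays the role of the stability condition on weights in
\citet{St}.

\begin{lem}\label{weak}
Let $\lambda$ be a finite measure such that, for all $j\ge0$ and all Borel
sets $Q$ of diameter at most $h_{j+1}$,
\begin{equation}\label{sparse}
 \lambda\{x\in Q:\ J_k(x)=j\}\le8D(D+1)\,n_j .
\end{equation}
Then for every $p>1$ and every function $g$,
\[
 \|T_kg\|_{L^p(\lambda)}\le c(p,d,\beta)\,\|g\|_{L^p(\lambda_{k+1})}.
\]
\end{lem}
\begin{proof}
On $L^\infty$ the norm of $T_k$ is at most $D$. By Proposition~\ref{Marc} it
suffices to prove a bound of weak type $(1,1)$. Let $U$ be the measure that
puts mass $|g(X_{k+1}^{(i)})|$ at $X_k^{(i)}$, for each $i$. Then
$U(\R^d)=\|g\|_{L^1(\lambda_{k+1})}$, and
\[
 |T_kg(x)|\le D\,U(\cB(x,h_j))/n_j\qquad\text{if }J_k(x)=j\ge0 .
\]
If $J_k(x)=-1$, then $T_kg(x)=0$.

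Let $\cQ_j$ be the partition of $\R^d$ into dyadic cubes with diameter in
$(h_{j+1}/2,h_{j+1}]$. These partitions are nested. At most $N=N(d,\beta)$
cubes of $\cQ_j$ lie within distance $h_j$ of a given one. Fix $t>0$, and call
$Q\in\cQ_j$ \emph{heavy at level $j$} if $U(Q)>tn_j/(DN)$. Let $a_j$ be the
number of such cubes. If $J_k(x)=j$ and $|T_kg(x)|>t$, then $\cB(x,h_j)$ meets
one of them. By \eqref{sparse},
\[
 \lambda(|T_kg|>t)\le8D(D+1)N\sum_{j\ge0}n_ja_j .
\]
Write $Q_j(y)$ for the cube of $\cQ_j$ that contains $y$, and $I(y)$ for the
set of levels $j$ at which $Q_j(y)$ is heavy. Then
\[
 \sum_jn_ja_j=\int\sum_{j\in I(y)}\frac{n_j}{U(Q_j(y))}\,U(dy).
\]
The set $I(y)$ is finite, because $n_j\to\infty$. If it is nonempty, let $j^*$
be its largest element. By nesting, $U(Q_j(y))>tn_{j^*}/(DN)$ for all
$j\le j^*$. Since $\sum_{j\le j^*}n_j\le\frac43n_{j^*}$, the integrand is at
most $4DN/(3t)$. Hence $\lambda(|T_kg|>t)\le c(d,\beta)U(\R^d)/t$.
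\end{proof}

We apply this lemma to two measures. If $J_k(x)=j$, the polytope at level
$j+1$ is empty, so $m(\lambda_k;x,h_{j+1})<4n_j$ by Lemma~\ref{feas}. By
Lemma~\ref{count}, the measure $\lambda_k$ always satisfies \eqref{sparse}.

Now let $G=G_n$ with $n=n_{j_M}\ge(\log M)^2$. By \eqref{PG},
$\P(G^c)\lesssim e^{-(\log M)^2/16}$. On $G$, condition \eqref{good} with
$j\ge j_M$ implies $J_k(x)\ge j$, by Lemma~\ref{feas}. Thus
\begin{equation}\label{rhoomega}
 \rho_k(x)\le\omega_k(x)\quad\text{for all }x,\text{ on }G .
\end{equation}
Moreover, on $G$, if $\omega_k(x)<1$ and $J_k(x)=j$, then $j\ge j_M$ and
\eqref{good} fails at level $j+1$. That is, $m(M\mu_k;x,h_{j+1})<8n_j$. By
Lemma~\ref{count}, the restriction $\lambda_k^*$ of $M\mu_k$ to
$\{\omega_k<1\}$ satisfies \eqref{sparse} on $G$.

We can now bound the bias. We start from the following form of Lemma~5.1 in
\citet{Be}:
\begin{equation}\label{basic}
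 0\le V_0-V_{0,M}\le\sum_{k=0}^{L-1}\int
 \Delta_k\one\{\Delta_k\le e_k\}\,d\mu_k .
\end{equation}
To verify it, let $W_k(x)$ be the value of the rule started at date $k$ in
state $x$. If the rule stops there, then $V_k-W_k=(C_k-f_k)^+$. Otherwise
$V_k-W_k$ is $(f_k-C_k)^+$ plus the conditional mean of
$V_{k+1}-W_{k+1}\ge0$. In either case the positive part vanishes unless $f_k$
lies between $C_k$ and $\widehat C_k$. Backward induction gives
\eqref{basic}.

Split $\zeta_l$ into $\zeta_l'=\zeta_l\one\{\rho_l\le\delta\}$ and
$\zeta_l''=\zeta_l\one\{\rho_l>\delta\}$. Let $e_k'$ and $e_k''$ be the
corresponding sums in \eqref{unroll}. Since $e_k\le e_k'+e_k''$ and
$\Delta_k\le1$,
\begin{equation}\label{three}
\begin{split}
 \Delta_k\one\{\Delta_k\le e_k\}\le{}&\Delta_k\one\{\Delta_k\le\delta\}
 +\Delta_k\one\{\delta<\Delta_k\le2e_k'\}\\
 &+\min\{1,\delta^{1-p}(2e_k'')^p\}.
\end{split}
\end{equation}
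By (AB), the first term has integral at most $B\delta^{1+\alpha}$.

For the second term, fix $x\in\cA_k$. For $l>k$ we have
$T_k\cdots T_{l-1}\zeta_l'(x)=\sum_ib_i\zeta_l'(X_l^{(i)})$, where the
$b_i\ge0$ are $\cG_l$-measurable and $\sum_ib_i\le D^{l-k}$. Minkowski's
inequality conditional on $\cG_l$, together with \eqref{zrho}, gives
\begin{equation}\label{small}
 (\E e_k'(x)^r)^{1/r}\le LD^L(H+\sqrt r)\,\delta .
\end{equation}
Take $r=\alpha+2$, use Markov's inequality, and split the range of $\Delta_k$
dyadically, as in \citet{AT}. Up to a constant, the expected integral of the
second term is at most
\[
 \int_{\{\Delta_k>\delta\}}\delta^{\alpha+2}\Delta_k^{-1-\alpha}\,d\mu_k
 \le\sum_{j\ge0}\delta\,2^{-j(1+\alpha)}B(2^{j+1}\delta)^\alpha
 \lesssim\delta^{1+\alpha}.
\]

The expected integral of the third term is at most
\[
 \P(G^c)+\mu_k(\omega_k=1)+2^p\delta^{1-p}M^{-1}
 \E\big[\one_G\|e_k''\|_{L^p(\lambda_k^*)}^p\big].
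\]
The first two summands are within the asserted bound. For $l>k$, apply
Lemma~\ref{weak} first with $\lambda_k^*$ and then with
$\lambda_{k+1},\dots,\lambda_{l-1}$. On $G$ this gives
\[
 M^{-1}\|e_k''\|^p_{L^p(\lambda_k^*)}\lesssim
 \int(\zeta_k'')^p\,d\mu_k
 +\sum_{l>k}\frac1M\sum_i\zeta_l''(X_l^{(i)})^p .
\]
We take the expectation of the right side over the whole probability space.
Let $Y$ be either a fixed point of $\cA_l$ or one of the $X_l^{(i)}$. By
\eqref{zrho} and \eqref{rhoomega},
\[
 \E\zeta_l''(Y)^p\lesssim\E\big[\rho_l(Y)^p\one\{\rho_l(Y)>\delta\}\big]
 \le\E\big[\omega_l(Y)^p\one\{\omega_l(Y)>\delta\}\big]+\P(G^c).
\]
Since $X_l^{(i)}$ has law $\mu_l$, the proposition follows from \eqref{basic}
and \eqref{three}.\qed

\begin{rem}\label{split}
Assume (AX0) and (AX1), and use a separate batch of $\lfloor M/L\rfloor$ paths
at each date. Let $P_k$ be the transition operator. By the proof of
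Proposition~\ref{verify}(ii), the function
$\widetilde C_k=P_k\max(f_{k+1},\widehat C_{k+1})$ satisfies (AS). So
\eqref{zrho} holds for $\zeta_k=|\widehat C_k-\widetilde C_k|$, conditionally
on the later batches. Inequality \eqref{unroll} then holds with $P_k$ in place
of $T_k$. The operator $P_k$ is a Markov kernel and a contraction from
$L^p(\mu_{k+1})$ to $L^p(\mu_k)$. The proof above therefore gives the same
bound, with $\lfloor M/L\rfloor$ in place of $M$ and with a constant
polynomial in $L$.
\end{rem}

\subsection{Proof of Theorem~\ref{upper}}
(i) Since $\cR_M\le1$, we may assume that $M$ is large. The algorithm does not
depend on $\delta$, so we may apply Proposition~\ref{oracle} twice and keep
the better bound.

If $\nu<\infty$, let $j$ be the largest integer with
$\gamma Mh_j^{d+\nu}\ge2n_j$, and put
$\delta=2^{-j}\asymp M^{-\beta/(2\beta+d+\nu)}$. Then $j\ge j_M$, and (AM1)
gives $\omega_k\le\delta$ on $\cA_k$. The integrals in
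Proposition~\ref{oracle} vanish, so $\cR_M\lesssim\delta^{1+\alpha}$.

For the second bound, put
\[
 s=\kappa(2+d/\beta)>1,\qquad p=(1+s)/2,\qquad
 \delta=M^{-\kappa/(\alpha+s)}=M^{-\beta/(2\beta+d+\alpha\beta/\kappa)}.
\]
For $j\ge j_M$, (AM2) gives
\[
 \mu_k(\omega_k>2^{-j})\le\mu_k\{x:m_k(x,h_j)<2n_j/M\}
 \lesssim M^{-\kappa}2^{js}.
\]
In particular $\mu_k(\omega_k=1)\lesssim M^{-\kappa}(\log M)^s$. Since $p<s$,
\[
 \int_{\{\omega_k>\delta\}}\omega_k^p\,d\mu_k
 \lesssim M^{-\kappa}\Big((\log M)^s
 +\sum_{j\ge0:\ 2^{-j}>\delta}2^{j(s-p)}\Big)
 \lesssim M^{-\kappa}\delta^{p-s}.
\]
Thus $\cR_M\lesssim\delta^{1+\alpha}+M^{-\kappa}\delta^{1-s}
=2\delta^{1+\alpha}$.

(ii) Let $\zeta_l'(x)$ equal $\zeta_l(x)$ if $\cW_l(x,h,n)$ is nonempty, and
$0$ otherwise. Let $e_k'$ be the corresponding sum in \eqref{unroll}. The
argument for \eqref{small}, applied to \eqref{onestep}, gives
\[
 (\E e_k'(x)^r)^{1/r}\le c_*\big(h^\beta+\sqrt{r/n}\big),
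 \qquad x\in\cA_k,\ r\ge1,
\]
where $c_*=LD^L(H+1)$. Set $c_1=1/(6c_*)$ and
$Z=M\delta_0^{2+(d+\nu)/\beta}$. Since $\cR_M\le1$, we may assume that $Z$
exceeds a large constant. Then $n\asymp Z\delta_0^{-2}$,
$\gamma Mh^{d+\nu}\ge2n$, and $r:=nc_1^2\delta_0^2\ge1$. For this $r$ the
moment bound equals $\delta_0/3$, so $\P(e_k'(x)>\delta_0)\le3^{-r}$.

On $G_n$, (AM1) and Lemma~\ref{feas} show that $\cW_l(x,h,n)$ is nonempty for
all $l<L$ and $x\in\cA_l$. Hence $e_k\le e_k'$ on $\cA_k$. By \eqref{basic}
and (AB$_\infty$),
\[
 \cR_M\le L3^{-r}+\P(G_n^c).
\]
Finally, $\delta_0^{-2}\lesssim n$ implies
$M\lesssim n^{1+(d+\nu)/(2\beta)}$, so \eqref{PG} gives
$\P(G_n^c)\lesssim e^{-n/16}$. Both $r$ and $n$ are at least a constant
multiple of $Z$.\qed

\subsection{Proof of Theorem~\ref{lower}}
We use Assouad's hypercube method, in the manner of \citet{AT}. Let $\mu$ be a
probability measure with a bounded density. Let
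$g_1,\dots,g_N:\R^d\to[-1/4,1/4]$ have disjoint supports, and suppose that
$g_i\ge\delta>0$ on a Borel set $S_i$, where $\delta\le1/4$. Put
$S=\bigcup_iS_i$, and fix a set $F$ with $\mu(F)=1/2$.

For $\sigma\in\{-1,1\}^N$ let $\eta_\sigma=\frac12+\sum_i\sigma_ig_i$, and
define a model as follows. The state $X_1$ has law $\mu$. Given $X_1=x$, the
state $X_2$ has law
\[
 2\eta_\sigma(x)\,\mu|_F+2(1-\eta_\sigma(x))\,\mu|_{F^c}.
\]
Later states are independent with law $\mu$. The payoffs are
$f_1=\frac12\one_S$, $f_2=\one_F$, and $f_k=0$ otherwise.

For $k\ge1$ the marginal $\mu_k$ lies between $\mu/2$ and $3\mu/2$. The
transition densities inherit the smoothness of $\eta_\sigma$. We have
$C_1=\eta_\sigma$ and $C_k=0$ for $k\ge2$. Every nonzero value of a gap
$\Delta_k$ is at least $1/4$, except that on $S$ we know only
$\Delta_1\ge\delta$. Hence (AB$_\infty$) holds for all $\delta_0<\delta$. If
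$\mu(S)\le\delta^\alpha$, then (AB) holds with $B=4^\alpha$.

\begin{lem}\label{assouad}
If $M\int g_i^2\,d\mu\le v$ for all $i$, then every rule satisfies
\[
 \max_\sigma\cR_M\ge\tfrac14\,\delta\,\mu(S)\,e^{-22v}.
\]
\end{lem}
\begin{proof}
Let $\psi(x)$ be the probability that the rule stops at date $1$, given the
training paths and $X_1=x$. Its value is at most
$\int(\psi f_1+(1-\psi)\eta_\sigma)\,d\mu$, whereas
$V_0=\int\max(f_1,\eta_\sigma)\,d\mu$. The difference of the integrands is
nonnegative. On $S_i$ it is at least $\delta\psi$ if $\sigma_i=1$, and at
least $\delta(1-\psi)$ if $\sigma_i=-1$.

The Kullback--Leibler divergence between Bernoulli laws with parameters
$a,b\in[1/4,3/4]$ is at most $\frac{16}{3}(a-b)^2$. So if only $\sigma_i$ is
flipped, the divergence between the laws of the training sample is at most
$\frac{64}{3}M\int g_i^2\,d\mu\le22v$. Apply Proposition~\ref{BH} to $\psi(x)$
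for each such pair and each $x\in S_i$. Integrate over $x$, sum over $i$, and
average over $\sigma$.
\end{proof}

\begin{lem}\label{bumps}
Let $0<h\le1$, and suppose that $\mu(\cB(x,h))\le th^d$ for all $x$ in a Borel
set $\Lambda$ of positive mass. Let $\delta=ah^\beta$ with $0<a\le1/4$. Then
Lemma~\ref{assouad} applies with $v=M\delta^2th^d$, with any prescribed value
of $\mu(S)$ in $[0,4^{-d}\mu(\Lambda)]$, and with functions $\eta_\sigma$
whose $\beta$-H\"older constant is $O(a)$.

In particular, let $h\asymp M^{-1/(2\beta+d+\nu')}$. If
$\mu(\cB(x,h))\lesssim h^{d+\nu'}$ on a set of mass $\gtrsim h^{\alpha\beta}$,
then every rule has $\cR_M\gtrsim h^{\beta(1+\alpha)}$ in some such model
satisfying (AB).
\end{lem}
\begin{proof}
Take the grid of cubes with side $h/(2\sqrt d)$. Sort the cubes that meet
$\Lambda$ into $3^d$ classes, according to their indices modulo $3$. Some
class contains finitely many cubes $Q_1,\dots,Q_N$ of total mass at least
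$4^{-d}\mu(\Lambda)$. The concentric open cubes with three times the side are
disjoint. Each of them lies in a ball $\cB(x,h)$ with $x\in\Lambda$.

Let $g_i$ be $\delta$ times a rescaled copy of a fixed smooth bump. The bump
takes values in $[0,1]$, equals $1$ on $Q_i$, and is supported in the enlarged
cube. Then $\int g_i^2\,d\mu\le\delta^2th^d$. With $z=\|y-x\|/h$, the Taylor
remainder of $\eta_\sigma$ between $x$ and $y$ is at most a constant times
\[
 \delta\min\{z^{\lfloor\beta\rfloor},z^{\lfloor\beta\rfloor+1}\}
 \le a\|y-x\|^\beta .
\]
As $\mu$ has no atoms, we can choose $S_i\subset Q_i$ with the prescribed
total mass. For the last assertion, take $a$ to be a small constant and
$\mu(S)=\min\{\delta^\alpha,4^{-d}\mu(\Lambda)\}$. Then $v\lesssim1$.
\end{proof}

To prove the theorem, let $1/(8h)$ be an integer and let $0<t\le1$. Cut
$[0,1]^d$ along the first coordinate into slabs of width $4h$. Give the slabs
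the densities $t$ and $2-t$ alternately, and call the resulting law $\mu$. The
middle halves of the slabs of density $t$ form a set $\Lambda$ of mass $t/4$,
on which $\mu(\cB(x,h))\le2^dth^d$.

Suppose that $\nu<\infty$ and $t\ge h^\nu$, and let $x\in[0,1]^d$ and $r\le1$.
If $r\le32h$, the density is at least $(r/32)^\nu$ on the whole cube. If
$r>32h$, it is at least $1$ on a fixed fraction of $\cB(x,r)$. By
\eqref{remez}, (AX2) holds at every bandwidth $r$, with a constant that
depends only on $d$, $\beta$ and $\nu$. So for small $a$ the models of
Lemma~\ref{bumps} belong to $\mathfrak M$. If $\nu=\infty$, this is true for
every $t$.

For (i), take $\nu'=\min\{\nu,\alpha\beta\}$,
$h\asymp M^{-1/(2\beta+d+\nu')}$ and $t=h^{\nu'}$. Then
$\mu(\Lambda)\ge h^{\alpha\beta}/4$, and Lemma~\ref{bumps} gives the lower
bound. The upper bound follows from Proposition~\ref{verify} and
Theorem~\ref{upper}.

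For (ii), take the smallest admissible $h$ with $ah^\beta>\delta_0$, so that
$h^\beta\asymp\delta_0$. Take $\mu(S)=4^{-d-1}t$, with $t=h^\nu$ if
$\nu<\infty$ and $t=1/M$ otherwise. Lemmas~\ref{assouad} and~\ref{bumps} give
both claims.\qed

\subsection{Proof of Proposition~\ref{counter}}
For $q\in\cP$ put $\tilde q(y)=q((y-x)/h)$. For bounded $x$ and $h\le1$ we
have $|\tilde q|\gtrsim|q|$, because $q(z)=\tilde q(x+hz)$. For a law $\mu$,
the left side of (AX2) is $h^{-d}\int\tilde q(y)^2K((y-x)/h)\,\mu(dy)$.

(a) Here $h^{-d}K((y-x)/h)\gtrsim h^\nu$ for $x,y\in[0,1]^d$. Apply
\eqref{remez} to $\tilde q$ on the slabs of density $2-t$. It shows that the
laws in the previous proof satisfy (AX2) uniformly in $t$ and in the width of
the slabs. So the lower bound holds with $\nu'=\alpha\beta>2\nu$.

(b) Let $b=\lfloor\beta\rfloor$, $N=2b(b+1)$ and $\nu>N+3$. For small $s>0$
put $r=s^3$ and $\varepsilon=s^{\nu-N}<r$. We use the coordinates $(x_1,u)$,
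where $u=x_2-x_1^{b+1}$. This change of variables preserves area and is
bi-Lipschitz on bounded sets. In these coordinates, let $\cA$ be the union of
\[
 R_1=[s,1]\times[0,1],\qquad R_2=[0,s]\times[0,\varepsilon],\qquad
 R_3=[0,s]\times[r,2r].
\]
Let $\mu$ have density proportional to $1$ on $R_1\cup R_2$ and to $r^\nu$ on
$R_3$.

We check (AX2) uniformly in $s$. Let $c$ be a large constant, and consider the
cases
\[
 x\in R_1;\qquad h\ge cs;\qquad x\in R_2,\ h\le c\varepsilon;\qquad
 x\in R_3,\ h\le cr .
\]
In each of them the density is $\gtrsim h^\nu$ on a fixed fraction of
$\cB(x,h)$, and \eqref{remez} applies. In the remaining cases $h<cs$, and
$\cB(x,h)$ contains a piece $I\times[0,\varepsilon]$ of $R_2$, where $I$ is an
interval of length $\gtrsim h$. For fixed $u$, the function
$y_1\mapsto\tilde q(y_1,u+y_1^{b+1})$ is a polynomial of degree at most $N/2$.
The exponents $i+j(b+1)$ with $i+j\le b$ are distinct. So this polynomial has
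the same coefficients as $\tilde q(\cdot,u+\cdot)$, and their norm is
$\gtrsim|q|$. By rescaling $I$, the integral of its square over $I$ is
$\gtrsim h^{N+1}|q|^2$. The left side of (AX2) is therefore
$\gtrsim\varepsilon h^{N-1}|q|^2\gtrsim h^\nu|q|^2$.

Now take a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[0,1/2]$ and vanishes
outside $[-1,1]$. Use Lemma~\ref{assouad} with the single function
\[
 g=a\,s^\beta\chi(x_1/s)\,u\,\chi(u).
\]
Its $\beta$-H\"older constant is $O(a)$, and
$\int g^2\,d\mu\lesssim\varepsilon^3+r^\nu\lesssim s^{3(\nu-N)}$. On
$[0,s/2]\times[r,2r]$ we have $g\ge\delta:=as^{\beta+3}$. This set has mass of
order $s^{3\nu+4}$. For small $s$ it thus contains a set $S$ with
$\mu(S)=\delta^\alpha$. With $s=M^{-1/(3(\nu-N))}$, every rule satisfies
\[
 \max_\sigma\cR_M\gtrsim M^{-\frac{(1+\alpha)(\beta+3)}{3(\nu-N)}}.
\]
Since $\beta>6$, we have
$\frac{\beta+3}{3(\nu-N)}<\frac{\beta}{2\beta+2+2\nu}$ for all large
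$\nu$.\qed

\section{Appendix}
\subsection{Three known inequalities}
\begin{prop}[Vapnik and Chervonenkis; see {\citealp[Theorem~5.1]{BBL}}]
\label{VC}
Let $\widehat\mu$ be the empirical law of $M$ independent draws from $\mu$.
Let $\mathcal S$ be a measurable class of sets with Vapnik--Chervonenkis
dimension $v$. For $\epsilon>0$,
\[
 \P\big(\exists S\in\mathcal S:\
 \mu(S)-\widehat\mu(S)>\epsilon\sqrt{\mu(S)}\big)
 \le4(2M+1)^ve^{-M\epsilon^2/4}.
\]
\end{prop}

\begin{prop}[Marcinkiewicz; see {\citealp[Chapter~I]{Ste}}]\label{Marc}
Let $\lambda,\lambda'$ be finite measures and let $T$ be a linear operator.
Suppose that $\|Tg\|_{L^\infty(\lambda)}\le c\|g\|_{L^\infty(\lambda')}$ and
$\lambda(|Tg|>t)\le c\|g\|_{L^1(\lambda')}/t$ for all $g$ and $t>0$. Then for
$p>1$, the norm of $T:L^p(\lambda')\to L^p(\lambda)$ is bounded in terms of
$c$ and $p$ alone.
\end{prop}

\begin{prop}[Bretagnolle and Huber; see {\citealp[Lemma~2.6]{Ts}}]\label{BH}
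For probability measures $P,Q$ and a measurable $\psi$ with values in $[0,1]$,
\[
 \int\psi\,dP+\int(1-\psi)\,dQ\ge\tfrac12e^{-\mathrm{KL}(P,Q)}.
\]
\end{prop}

\end{document}
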